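# Clock Splitting in Kullback-Leibler Quadratic Control with Event Triggered Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Event triggered sampling turns a thermostatically controlled load into a finite Markov chain. Kullback-Leibler Quadratic (KLQ) control then penalizes the population's mean tracking error over the $k$th sampling interval, which different loads reach at different times. This paper asks whether the optimal policy tracks the reference in physical time. The load is semi-Markov, with an irreducible nominal chain started in steady state, and the reference is a finite sum of sinusoids about the nominal mean power. The following conclusions hold in a joint limit of small amplitude, low frequency and long horizon, with the penalty parameter and the limiting total variation of the reference held fixed: 1. There is an explicit critical total variation. Up to it, the reference is tracked with constant gain. Beyond it, the optimal policy drives the loads' event clocks apart, and the gain is multiplied by a factor whose mean is less than one. 2. For one sinusoid beyond the threshold, the population splits into a fast half and a slow half, and the factor is the square of the Jacobi function dn. 3. A Markovian approximation of the objective has no such threshold.**

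## I. Introduction

Bušić, Meyn and Cammardella [3] proposed to sample a thermostatically controlled load (TCL) each time its temperature reaches the next of finitely many levels. The samples $X_0^K=(X_0,\dots,X_K)$, taken at times $0=\tau_0\le\tau_1\le\cdots$, form a controlled chain on a finite set $\mathsf X$. Without control the chain has transition matrix $P_\circ$, initial distribution $\nu_0$, and path pmf (probability mass function) $p^\circ$.

Let $m_t\in\{0,1\}$ be the power mode, $\beta m_t$ the power consumed, and $r_t$ a reference signal. The KLQ problem of [3] is to minimize over path pmfs $p$ the objective

$$
J(p)=D(p\|p^\circ)+\frac\kappa2\sum_{k=1}^K e_k^2,\qquad e_k=\mathsf E_p\Big[\int_{\tau_k}^{\tau_{k+1}}(\beta m_t-r_t)\,dt\Big],\tag{1}
$$

where $D$ is relative entropy and $\kappa>0$. The minimum is denoted $J^*$ and the minimizer $p^*$.

**Application to load control** The grid observes the mean power $y_t=\mathsf E_p[\beta m_t]$ at a common time $t$. The error $e_k$ instead averages over loads at a common event count. Does the minimizer of (1) achieve $y_t\approx r_t$?

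A policy can change the rate at which events occur by favoring states with short or long sampling intervals. Suppose that half of the loads reach event $k$ at a crest of the reference, and half at a trough. Their errors then cancel in $e_k$, even if no load responds to the reference. Creating this offset costs relative entropy, and so does tracking. The question is which the optimizer prefers.

**Contributions and organization** Sec. II describes the model and introduces two asymptotic variances per event: $\sigma_c^2$ for energy and $\sigma_d^2$ for the conditional mean sampling interval. Sec. III analyzes a variational problem for the clock offsets. The main result, Prop. 4.1, identifies this problem as the limit of (1) and gives the power delivered in physical time.

For one sinusoid the answer is explicit. Suppose that (A1) and (A2) below hold, with the mean sampling interval as the unit of time, and let $r_t=\bar r+a\cos\omega t$, where $\bar r$ is the nominal mean power. Let $K\to\infty$ with $\kappa$ fixed and $K^{-1/2}\ll a\ll1$, while the *mileage* $\int_0^K|\dot r_t|\,dt$ tends to $\mathcal M\in(0,\infty)$. Denote

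$$
\mathcal M_*=\frac{\sqrt{2(\sigma_c^2+1/\kappa)}}{\sigma_d},\qquad g=\frac{\kappa\sigma_c^2}{1+\kappa\sigma_c^2}.\tag{2}
$$

Then, in the locally averaged sense of Prop. 4.1, the optimal policy delivers

$$
y_t-\bar r\approx\begin{cases} g\,(r_t-\bar r), & \mathcal M\le\mathcal M_*,\\[2pt] g\,\mathrm{dn}^2(\ell t/K,q)\,(r_t-\bar r), & \mathcal M>\mathcal M_*.\end{cases}\tag{3}
$$

Here $\ell=\frac\pi2\mathcal M/\mathcal M_*$, and $q$ is the elliptic modulus whose quarter period is $\ell$. When $\sigma_c>0$, a large $\kappa$ makes the event errors as small as desired relative to $a$, but it also *lowers* the threshold. Two remedies are given in Sec. IV-C.

**Literature review** Control with a Kullback-Leibler cost [14] has been applied to loads in discrete time [12], [6], [4] and in continuous time [2]; see [9] for a recent mean field formulation based on jump processes. In these papers the cost is indexed by physical time, so the present question does not arise. The results of [3] characterize and compute $p^*$, and tracking is illustrated there numerically. We have found no earlier theorem on the power that $p^*$ delivers in physical time.

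The limit problem penalizes the order parameter of a population of oscillators. Phase transitions are known in Kuramoto games, which reward synchrony [15], [5], and mixing of loads is an explicit goal in [11]. The closest result to our threshold is that of Bonnet and Rossi [1], who maximize terminal variance with a quadratic control cost and show that Lipschitz optimal feedback ceases to exist beyond a critical horizon. In (1) there is no explicit reward for dispersion: it has to be derived from the sampling scheme.

Several tools are borrowed. The pendulum equation behind (3) is that of Euler's buckled column [10]. The proof of convergence follows the weak convergence method for large and moderate deviations [7], [8]. Prop. A.2 adapts the linearization of tilted chains in [12].

## II. Event Time and Physical Time

Each state $x\in\mathsf X$ consists of a temperature level and a power mode $u(x)\in\{0,1\}$. A *policy* is a pmf $p\ll p^\circ$ on $\mathsf X^{K+1}$ with first marginal $\nu_0$. The next level is a function of the current state, so each such pmf is realized by a randomized, history dependent choice of modes [3]. The optimizer $p^*$ exists and is unique, by compactness and strict convexity.

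**(A1)** *Steady state*: $P_\circ$ is irreducible, possibly periodic, and $\nu_0$ is its invariant pmf.

**(A2)** *Semi-Markov load*: Given $X_0^K$, the intervals $\Delta_k=\tau_{k+1}-\tau_k$, $0\le k\le K$, are independent. The distribution $F(\cdot\mid X_k)$ of $\Delta_k$ has bounded support and mean $\bar\Delta(X_k)>0$. On $[\tau_k,\tau_{k+1})$ the mode is $m_t=u(X_k)$.

Deterministic loads are included, and the mode after $\tau_{K+1}$ is arbitrary. The unit of time is chosen so that $\nu_0(\bar\Delta)=1$. We write $\mathcal F_k=\sigma(X_l,\tau_l:l\le k)$.

The nominal mean power is $\bar r=\beta\,\nu_0(u\bar\Delta)$. The function $f=(c,d)$ defined by

$$
c(x)=\bar\Delta(x)\,(\beta u(x)-\bar r),\qquad d(x)=\bar\Delta(x)-1
$$

has mean zero under $\nu_0$. Let $\hat f$ solve Poisson's equation $\hat f-P_\circ\hat f=f$, and set

$$
\begin{gathered}
M(x,x')=\hat f(x')-P_\circ\hat f(x),\qquad V(x)=\sum_{x'}P_\circ(x,x')M(x,x')M(x,x')^{\intercal},\\
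\Sigma=\nu_0(V)=\begin{bmatrix}\sigma_c^2&\sigma_{cd}\\ \sigma_{cd}&\sigma_d^2\end{bmatrix}.
\end{gathered}\tag{4}
$$

This is the nominal asymptotic covariance of $f$ [13, Ch. 17].

The first result needs no scaling of the reference. It shows that bounded total event error is compatible with a complete loss of tracking.

***Proposition 2.1:*** Suppose that (A1) and (A2) hold.

(i) $\sigma_d=0$ if and only if $\bar\Delta$ has the same average around every cycle of the transition graph of $P_\circ$.

(ii) Suppose that $\sigma_d>0$, or that some $F(\cdot\mid x)$ is not a point mass. There is a countable set of frequencies with the following property. If $r-\bar r$ is a fixed finite sum of sinusoids with frequencies outside this set, and $\kappa$ is fixed, then $\sup_KJ^*<\infty$ and, under $p^*$,

$$
\lim_{K\to\infty}\frac1K\int_0^K(y_t-\bar r)(r_t-\bar r)\,dt=0 .
$$

**Proof** (i) If $\sigma_d=0$, then $d(x)=\hat d(x)-\hat d(x')$ on every edge $x\to x'$, so every cycle average of $\bar\Delta$ is 1. Conversely, if all cycle averages equal $\mu$, there is a function $v$ with $\bar\Delta(x)-\mu=v(x)-v(x')$ on every edge. Taking steady-state means gives $\mu=1$. Then $v$ solves Poisson's equation for $d$, and $v(x')=P_\circ v(x)$ on every edge.

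(ii) Let $\widehat F_x$ be the characteristic function of $F(\cdot\mid x)$ at frequency $\omega$, and let $\widehat P(x,x')=\widehat F_xP_\circ(x,x')$. Suppose that $\widehat Pv=\varrho v$ with $|\varrho|=1$ and $v\neq0$. At a state maximizing $|v|$, equality in the triangle inequality gives $|\widehat F_x|=1$ and $\widehat F_xv(x')=\varrho v(x)$ for each successor $x'$. By irreducibility this holds at every state.

If some $F(\cdot\mid x)$ is not a point mass, then $|\widehat F_x|=1$ for only countably many $\omega$. Otherwise, a cycle with $n$ steps and duration $T$ gives $e^{\mathrm i\omega T}=\varrho^n$. By (i) there are two cycles with $T_1/n_1\ne T_2/n_2$, and the requirement $\omega(n_2T_1-n_1T_2)\in2\pi\mathbb Z$ again leaves countably many $\omega$.

For all other $\omega$ the spectral radius of $\widehat P$ is less than one. Hence there is $\gamma<1$ such that, for bounded $\Gamma$ and $l\ge k$,

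$$
\mathsf E_\circ[\Gamma(X_l,\Delta_l)e^{\mathrm i\omega\tau_l}\mid\mathcal F_k]=O(\gamma^{l-k}).\tag{5}
$$

Since $\nu_0(c)=0$, the errors $e_l$ under $p^\circ$ decay geometrically. Thus $D(p^*\|p^\circ)\le J^*\le J(p^\circ)=O(1)$.

The integral $W_K=\int_0^{\tau_K}(\beta m_t-\bar r)e^{\mathrm i\omega t}dt$ is a sum of terms of the form in (5), so $\mathsf E_\circ|W_K|^2=O(K)$. Therefore $(|W_K|+|\tau_K-K|)/K\to0$ in probability under $p^\circ$. The same holds under $p^*$, by the entropy inequality

$$
\mathsf P^*(A)\log\frac1{\mathsf P^\circ(A)}\le D(p^*\|p^\circ)+\log2 .
$$

Bounded convergence completes the proof. ∎

The rest of the paper determines when and how tracking is lost for small, slow references.

## III. Optimal Control of the Clock

### A. Scaling and limit objective

**(A3)** *Small, slow reference*: $r_t=\bar r+a\rho(\omega t)$, where

$$
\rho(\vartheta)=\sum_{j=1}^nb_j\cos(\xi_j\vartheta+\varphi_j),
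$$

with $b_j>0$ and distinct $\xi_j>0$. The load model, $\rho$ and $\kappa$ are fixed. The positive numbers $a$ and $\omega$ depend on $K$, and

$$
a\to0,\qquad Ka^2\to\infty,\qquad Ka\omega\to L\in(0,\infty).\tag{6}
$$

It follows that $\omega/a\to0$, $K\omega\to\infty$ and $\omega\sqrt K\to0$. The last limit means that the nominal jitter of $\tau_k$ is negligible compared with a period of the reference. Any loss of synchrony is therefore created by the policy.

Let $\kappa_e=1/(\sigma_c^2+1/\kappa)$, so that $g=\sigma_c^2\kappa_e$ and $1-g=\kappa_e/\kappa$. A *clock path* is a random absolutely continuous function $\Psi$ on $[0,1]$, with $\Psi_0=0$ and $\|\dot\Psi\|^2:=\mathsf E\int_0^1\dot\Psi_s^2\,ds<\infty$. The limit objective is

$$
\mathcal J(\Psi)=\tfrac12\|\dot\Psi\|^2+\frac{\kappa_e}4\sum_jb_j^2\int_0^1|Z_j(s)|^2ds,\qquad Z_j(s)=\mathsf E\,e^{\mathrm i\xi_jL\sigma_d\Psi_s}.\tag{7}
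$$

Its infimum is denoted $\mathcal J^*$. The first term is the cost of moving the clocks. The second is the cost of tracking the part of the reference that survives averaging over the population.

### B. Threshold and solution

The threshold is expressed through the dimensionless number

$$
\ell=L\sigma_d\Big(\frac{\kappa_e}2\sum_jb_j^2\xi_j^2\Big)^{1/2}.\tag{8}
$$

For $\rho=\cos$ the limiting mileage is $\mathcal M=2L/\pi$, so this agrees with the definition below (3). We write sn, cn, dn for the Jacobi functions of modulus $q$, and $\mathbf K(q)$, $\mathbf E(q)$ for the complete elliptic integrals.

***Proposition 3.1:*** The following hold for the objective (7).

(i) A minimizer exists. Every minimizer has mean zero, and all minimizers give the same functions $Z_j=:z_j$, which are real.

(ii) If $\ell\le\pi/2$, the only minimizer is $\Psi=0$, and $z_j\equiv1$. If $\ell>\pi/2$, then

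$$
G:=\frac{\sum_jb_j^2\int_0^1z_j(s)^2ds}{\sum_jb_j^2}
$$

satisfies $G<1$ and $G\le C_\rho/\ell$, where $C_\rho$ depends only on $\rho$.

(iii) Suppose that $\rho=\cos$ and $\ell>\pi/2$, and let $q\in(0,1)$ solve $\mathbf K(q)=\ell$. The minimizer is unique in law: $L\sigma_d\Psi=\pm\alpha$, with probability $\frac12$ each, where

$$
\alpha(s)=\arcsin\big(q\,\mathrm{sn}(\ell s,q)\big).
$$

Consequently $z_1(s)=\mathrm{dn}(\ell s,q)$ and $G=\mathbf E(q)/\ell$.

**Proof** (i) A bound on $\|\dot\Psi\|$ gives tightness in $C[0,1]$. Under weak convergence the first term of (7) is lower semicontinuous and the second is continuous, so a minimizer exists.

Subtracting $\mathsf E\Psi$ leaves each $|Z_j|$ unchanged, and lowers the first term unless $\mathsf E\Psi\equiv0$. The first term and the $Z_j$ are linear in the law of $\Psi$, while the second term is strictly convex in $(Z_j)$. Hence the optimal $Z_j$ are unique. They are real because $\Psi\mapsto-\Psi$ preserves $\mathcal J$ and conjugates $Z_j$.

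(ii) The case $\ell=0$ is immediate, so let $\ell>0$. For $\Psi$ with mean zero and an independent copy $\Psi'$,

$$
|Z_j(s)|^2=\mathsf E\cos\big(\xi_jL\sigma_d(\Psi_s-\Psi_s')\big)\ge1-\xi_j^2L^2\sigma_d^2\,\mathsf E\Psi_s^2,
$$

with strict inequality unless $\Psi_s=0$ a.s. Thus, unless $\Psi=0$,

$$
\mathcal J(\Psi)-\mathcal J(0)>\tfrac12\mathsf E\int_0^1(\dot\Psi_s^2-\ell^2\Psi_s^2)\,ds .
$$

For $\ell\le\pi/2$ the right side is nonnegative, by Wirtinger's inequality for functions vanishing at $0$.

For $\ell>\pi/2$, take $\Psi_s=\pm\epsilon\sin(\pi s/2)$ with a fair random sign. Then $\mathcal J(\Psi)-\mathcal J(0)=\frac14\epsilon^2(\pi^2/4-\ell^2)+O(\epsilon^4)$, which gives $G\le\mathcal J^*/\mathcal J(0)<1$.

For the second bound, let $W$ be a sum of independent fair signs multiplied by $\pi/(2\xi_j)$, $1\le j\le n$, so that $\mathsf Ee^{\mathrm i\xi_jW}=0$ for every $j$. With $L\sigma_d\Psi_s=W\min(\ell s,1)$, each term of (7) is at most $\mathcal J(0)/\ell$ times a constant depending only on $\rho$.

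(iii) We have $\cos\alpha=\mathrm{dn}(\ell s,q)$ and $\dot\alpha=\ell q\,\mathrm{cn}(\ell s,q)$. Therefore

$$
\ddot\alpha=-\ell^2\sin\alpha\cos\alpha,\qquad\alpha(0)=0,\quad\dot\alpha(0)>0,\quad\dot\alpha(1)=0,
$$

and $0<\alpha<\pi/2$ on $(0,1]$. For any such value of $\alpha$ and any real $\phi$,

$$
\cos\phi\ge\cos\alpha-\frac{\sin\alpha}{2\alpha}(\phi^2-\alpha^2),\tag{9}
$$

with equality only at $\phi=\pm\alpha$. Indeed, the difference is even in $\phi$, and its derivative $\phi\,(\frac{\sin\alpha}\alpha-\frac{\sin\phi}\phi)$ is negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$.

Put $\Phi=L\sigma_d\Psi$. Applying $|Z_1|^2\ge2\cos\alpha\;\mathsf E\cos\Phi-\cos^2\alpha$ and then (9),

$$
\begin{aligned}
2L^2\sigma_d^2\,\mathcal J(\Psi)&=\mathsf E\int_0^1\dot\Phi^2+\ell^2\int_0^1|Z_1|^2\\
&\ge\mathsf E\int_0^1\Big(\dot\Phi^2+\frac{\ddot\alpha}\alpha\Phi^2\Big)+\int_0^1(\ell^2\cos^2\alpha-\alpha\ddot\alpha)\\
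&=\mathsf E\int_0^1\Big(\dot\Phi-\frac{\dot\alpha}\alpha\Phi\Big)^2+\int_0^1(\dot\alpha^2+\ell^2\cos^2\alpha).
\end{aligned}
$$

The last step is Jacobi's integration by parts. The boundary term $\Phi^2\dot\alpha/\alpha$ vanishes at $s=1$, and also at $s=0$ because $\Phi_s^2=o(s)$.

The final integral is the value attained by $\Phi=\pm\alpha$ with a fair sign. Any minimizer must give equality in (9), so by continuity its paths are $\alpha$ or $-\alpha$. By (i) the two are equally likely. ∎

## IV. Tracking in Physical Time

### A. Convergence of the KLQ solution

Define the scaled clock offset $Y^K\in C[0,1]$ by linear interpolation of

$$
Y^K_{k/K}=\frac{\tau_k-k}{Ka}.
$$

Since $\tau_0=0$ for every load, $y_t$ can fluctuate on the scale of one sampling interval even without control. We therefore use the moving average $y^w_t=w^{-1}\int_t^{t+w}y_v\,dv$, with $aw\to\infty$ and $\omega w\to0$. Such windows exist by (6), and each covers a vanishing fraction of a period.

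***Proposition 4.1:*** Under (A1)–(A3), the following hold for the optimal policy as $K\to\infty$.

(i) $J^*/(Ka^2)\to\mathcal J^*$. The sequence $\{Y^K\}$ is tight, and every limit in distribution is $\sigma_d\Psi$ for a minimizer $\Psi$ of (7).

(ii) The event errors satisfy

$$
\frac1{Ka^2}\sum_{k=1}^Ke_k^2\to\tfrac12(1-g)^2\,G\sum_jb_j^2 .
$$

(iii) For every $s_0\in(0,1)$ and every sequence of windows as above,

$$
\frac1K\int_0^{s_0K}\Big|\frac{y^w_t-\bar r}a-g\tilde\rho_t\Big|\,dt\to0,\qquad \tilde\rho_t:=\sum_jz_j(t/K)^2\,b_j\cos(\xi_j\omega t+\varphi_j).\tag{10}
$$

Together with Prop. 3.1 this gives (3). The factor $z_j$ appears twice in (10): once because the loads follow an averaged reference, and once because their responses arrive at different times.

### B. Proof of convergence

For random variables $\{W_k\}$ write $\mathsf A[W_k]=K^{-1}\sum_{k=0}^{K-1}\mathsf EW_k$, and let $H(p)=D(p\|p^\circ)/(Ka^2)$. An $\mathcal F_k$-adapted sequence $\{\theta_k\}$ is called *slow* if it is bounded uniformly in $k$ and $K$, and

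$$
\mathsf E\sum_{k<K}|\theta_{k+1}-\theta_k|=o(Ka).
$$

Sums and products of slow sequences are slow. The proof uses Props. A.1 and A.2, which are proved in the Appendix.

Under any policy, (A2) gives, uniformly in $k$,

$$
\frac{e_k}a=\frac{\mathsf E\,c(X_k)}a-\mathsf E[\bar\Delta(X_k)\rho(\omega\tau_k)]+O(\omega),\qquad\omega\tau_k=\omega k+Ka\omega\,Y^K_{k/K}.\tag{11}
$$

Given a clock path $\Psi$, define

$$
\bar\rho_k=\mathsf E\rho(\omega k+L\sigma_d\Psi_{k/K})=\sum_jb_j\,\mathrm{Re}\big[Z_j(k/K)e^{\mathrm i(\xi_j\omega k+\varphi_j)}\big],\qquad\lambda_k=\kappa_e\bar\rho_k.\tag{12}
$$

Each $Z_j$ is absolutely continuous, so the sequence $\bar\rho_k$ has total variation $O(1+K\omega)$ and is slow. The sequence $\rho(\omega\tau_k)$ is slow as well.

For fixed $\xi\ne0$, partial sums of $e^{\mathrm i\xi\omega k}$ are $O(1/\omega)=o(K)$. Approximating each $Z_j$ by step functions therefore gives

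$$
\max_{l\le K}\Big|\frac1K\sum_{k<l}\bar\rho_k\Big|\to0,\qquad\mathsf A[\bar\rho_k^2]\to\frac12\sum_jb_j^2\int_0^1|Z_j|^2.\tag{13}
$$

**1. Upper bound.** We show that

$$
\limsup J^*/(Ka^2)\le\mathcal J^*.\tag{14}
$$

The objective $\mathcal J$ is continuous for the norm $\|\dot\Psi\|$. By Prop. 3.1 (i), it suffices to achieve $\mathcal J(\Psi)$ when $\Psi$ has mean zero and takes finitely many values, each of class $C^2$. If $\sigma_d=0$, take $\Psi=0$ and read $\dot\psi/\sigma_d$ as $0$.

For each value $\psi$, let $p^\psi$ be the Markov policy of Prop. A.2 with $\theta_k=(\lambda_k,\dot\psi(k/K)/\sigma_d)$. That proposition and (13) show that, under $p^\psi$, $Y^K\to\sigma_d\psi$ uniformly in probability, and

$$
H(p^\psi)=\tfrac12\sigma_c^2\kappa_e^2\,\mathsf A[\bar\rho_k^2]+\tfrac12\int_0^1\dot\psi^2+o(1).
$$

Substitution in (11) gives, uniformly in $k$,

$$
\frac{e_k}a=g\bar\rho_k+\sigma_{cd}\frac{\dot\psi(k/K)}{\sigma_d}-\rho\big(\omega k+L\sigma_d\psi(k/K)\big)+O(\gamma^k)+o(1).
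$$

Now mix the $p^\psi$ according to the law of $\Psi$. The errors are linear in $p$ and $\mathsf E\dot\Psi=0$, so the mixture has $e_k/a=-(1-g)\bar\rho_k+O(\gamma^k)+o(1)$. Relative entropy is convex, and $\sigma_c^2\kappa_e^2+\kappa(1-g)^2=\kappa_e$. Hence the mixture satisfies

$$
\frac{J(p)}{Ka^2}\le\tfrac12\|\dot\Psi\|^2+\tfrac12\kappa_e\mathsf A[\bar\rho_k^2]+o(1)=\mathcal J(\Psi)+o(1).
$$

**2. Lower bound.** From now on the policy is $p^*$. By (14), $H(p^*)$ is bounded. By Prop. A.1 (ii), every subsequence has a further subsequence on which $Y^K$ converges in distribution to $Y=\sigma_d\Psi$ for a clock path $\Psi$. If $\sigma_d=0$ we take $\Psi=0$. It suffices to prove the assertions along such a subsequence. Define (12) using this $\Psi$, and let

$$
\mathcal Q=\frac\kappa{2K}\sum_{k=1}^K\Big(\frac{e_k}a+\frac{\lambda_k}\kappa\Big)^2 .
$$

Convergence in $C[0,1]$ gives $\max_k|\mathsf E\rho(\omega\tau_k)-\bar\rho_k|\to0$. With Prop. A.1 (i), this implies

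$$
\mathsf A[\lambda_k\bar\Delta(X_k)\rho(\omega\tau_k)]=\mathsf A[\lambda_k\bar\rho_k]+o(1).
$$

Expanding $\mathcal Q$ and using (11),

$$
\frac\kappa{2Ka^2}\sum_{k=1}^Ke_k^2=\mathcal Q+\mathsf A\Big[\lambda_k\bar\rho_k-\frac{\lambda_k^2}{2\kappa}-\frac{\lambda_kc(X_k)}a\Big]+o(1).\tag{15}
$$

The change of summation range in the terms outside $\mathcal Q$ costs $O(1/(Ka))$.

We next construct an adapted estimate of the clock drift. Fix $\epsilon>0$ and divide $[0,1]$ into $N$ equal blocks. For $\mathsf y\in C[0,1]$, let $\zeta(s,\mathsf y)$ be $\sigma_d^{-2}$ times the mean slope of $\mathsf y$ over the block preceding the one containing $s$, truncated to $[-R,R]$. Set $\zeta=0$ on the first block, and everywhere if $\sigma_d=0$.

Delayed block averages are contractions on $L^2[0,1]$ that converge strongly to the identity. So $N$ and $R$ can be fixed with

$$
\|\sigma_d\zeta(\cdot,Y)-\dot\Psi\|\le\epsilon.\tag{16}
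$$

The sequence $\zeta_k=\zeta(k/K,Y^K)$ is adapted and slow, and $\mathsf A[\lambda_k\zeta_k]\to0$ by (13). Since $d(X_k)=\mathsf E[\Delta_k-1\mid\mathcal F_k]$,

$$
\mathsf A[\zeta_kd(X_k)/a]=\mathsf E\sum_{k<K}\zeta_k\big(Y^K_{(k+1)/K}-Y^K_{k/K}\big).
$$

Up to $O(1/(Ka))$, the sum is a fixed continuous functional of $Y^K$ with linear growth. Its mean converges, because $\mathsf E\|Y^K\|_\infty^2$ is bounded. Consequently,

$$
\mathsf A\Big[\frac{\zeta_kd(X_k)}a-\frac{\sigma_d^2\zeta_k^2}2\Big]\to\mathsf E\int_0^1\big(\sigma_d\zeta\dot\Psi-\tfrac12\sigma_d^2\zeta^2\big)\,ds\ \ge\ \tfrac12\|\dot\Psi\|^2-\tfrac12\epsilon^2.\tag{17}
$$

Let $\{\eta_k\}$ be any slow scalar sequence. Apply Prop. A.1 (iii) with $\theta_k=(\lambda_k+\eta_k,\zeta_k)$, and add (15). The terms $\lambda_kc(X_k)/a$ cancel, and

$$
\lambda_k\bar\rho_k-\tfrac12(\sigma_c^2+1/\kappa)\lambda_k^2=\tfrac12\kappa_e\bar\rho_k^2 .
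$$

Using (13) and (17), and writing $v_k=g\bar\rho_k+\sigma_{cd}\zeta_k$, we obtain

$$
\frac{J^*}{Ka^2}\ge\mathcal J(\Psi)-\frac{\epsilon^2}2+\mathcal Q+\mathsf A\Big[\eta_k\Big(\frac{c(X_k)}a-v_k\Big)-\frac{\sigma_c^2\eta_k^2}2\Big]-o(1).\tag{18}
$$

Take $\eta=0$, compare with (14), and let $\epsilon\downarrow0$. It follows that $\Psi$ is a minimizer, that $J^*/(Ka^2)\to\mathcal J^*$, and that $\mathcal Q\to0$. This proves (i). Since $\lambda_k/\kappa=(1-g)\bar\rho_k$, part (ii) follows from (13).

**3. Passage to physical time.** Let $\mathsf r_t=(y_t-\bar r)/a-g\tilde\rho_t$, with moving average $\mathsf r^w_t$. Define the deterministic test function

$$
\chi(t)=\frac1w\int_{t-w}^t\mathrm{sign}(\mathsf r^w_v)\,\mathbb I\{0\le v\le s_0K\}\,dv .
$$

By Fubini's theorem, $\int\chi(t)\,\mathsf r_t\,dt=\int_0^{s_0K}|\mathsf r^w_t|\,dt$. Also $|\chi|\le1$, and $\chi$ has Lipschitz constant $2/w=o(a)$, so $\chi(\tau_k)$ is slow. Taking $\eta_k=\epsilon\chi(\tau_k)$ in (18) and using (14),

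$$
\limsup\mathsf A\big[\chi(\tau_k)\big(c(X_k)/a-v_k\big)\big]\le\tfrac12(1+\sigma_c^2)\,\epsilon.\tag{19}
$$

It remains to express both terms as time integrals. Fix $s_1\in(s_0,1)$. For large $K$ the support of $\chi$ lies in $[0,s_1K]$. Chebyshev's inequality for $Y_1^K$ gives $\mathsf P\{\tau_K\le s_1K\}=O(a^2)$. Since $c(X_k)$ is the mean of $\int_{\tau_k}^{\tau_{k+1}}(\beta m_t-\bar r)\,dt$ given $\mathcal F_k$,

$$
\mathsf A[\chi(\tau_k)c(X_k)/a]=\frac1K\int\chi(t)\frac{y_t-\bar r}a\,dt+O\Big(\frac1{aw}+a\Big).\tag{20}
$$

Let $k(t)=\max\{k\le K:\tau_k\le t\}$. Prop. A.1 (i) allows us to insert the factor $\bar\Delta(X_k)$, and hence $\Delta_k$, in the second term:

$$
\mathsf A[\chi(\tau_k)v_k]=\mathsf A[\chi(\tau_k)v_k\Delta_k]+o(1)=\frac1K\int\chi(t)\,\mathsf Ev_{k(t)}\,dt+o(1).\tag{21}
$$

Fix $s\in(0,s_1)$ other than a block endpoint, and put $t=sK$. Since $\max_k|\tau_k-k|=Ka\|Y^K\|_\infty$, we have $k(t)/K\to s$ in probability. By (11) and tightness in $C[0,1]$,

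$$
\omega k(t)-\omega t+LY^K_s\to0\quad\text{in probability}.
$$

Step 2 gives $\bar\rho_k=\sum_jb_jz_j(k/K)\cos(\xi_j\omega k+\varphi_j)$ and $\mathsf Ee^{-\mathrm i\xi_jLY_s}=z_j(s)$. Therefore

$$
\mathsf E\bar\rho_{k(t)}-\tilde\rho_t\to0,\qquad\mathsf E\zeta_{k(t)}\to\mathsf E\zeta(s,Y).
$$

Because $\mathsf E\dot\Psi=0$ and $|\sigma_{cd}|\le\sigma_c\sigma_d$, the bound (16) implies $|\sigma_{cd}|\int_0^1|\mathsf E\zeta(s,Y)|\,ds\le\sigma_c\epsilon$. Combining (19)–(21), with bounded convergence in $s$,

$$
\limsup\frac1K\int_0^{s_0K}|\mathsf r^w_t|\,dt\le\tfrac12(1+\sigma_c)^2\epsilon .
$$

The left side does not depend on $\epsilon$, so it is zero. Finally, $\tilde\rho$ differs from its moving average by $o(1)$ uniformly, since $\omega w\to0$ and each $z_j$ is uniformly continuous. This proves (iii). ∎

### C. Removing the threshold

**Frozen clocks.** The incentive to split disappears if the policy cannot change the reference value against which event $k$ is scored.

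***Proposition 4.2:*** Suppose that (A1)–(A3) hold. In (1), replace $e_k$ by $\mathsf E_p[\mathcal E_k(X_k)]$, where the functions $\mathcal E_k$ do not depend on $p$ and satisfy

$$
\mathcal E_k(x)=c(x)-a\bar\Delta(x)\rho(\omega k)+o(a)\tag{22}
$$

uniformly in $k$ and $x$. Then, for every $L$, the optimizer satisfies $Y^K\to0$ in probability, and (10) holds with $z_j\equiv1$.

**Proof** The first identity in (11) now holds with $\rho(\omega k)$ in place of $\rho(\omega\tau_k)$, and with error $o(1)$. Set $Z_j\equiv1$ in (7), and $\bar\rho_k=\rho(\omega k)$ in (12). The limit objective becomes $\frac12\|\dot\Psi\|^2$ plus a constant. Step 1 with $\Psi=0$, followed by Step 2, gives (14) and (18) for this objective. Hence $Y=0$. The identity $\mathsf Ee^{-\mathrm i\xi_jLY_s}=z_j(s)$ used in Step 3 then holds with $z_j\equiv1$, and that step is unchanged. ∎

When the errors depend only on the current state, the optimizer is Markovian [3, Prop. 3.4]. To obtain such errors, [3, Sec. IV] suggests replacing the reference integral by its mean given $X_k$ under $p^\circ$. This choice satisfies (22), since $\mathsf E_\circ|\omega(\tau_k-k)|=O(\omega\sqrt K)\to0$ and $\min_x\nu_0(x)>0$. Thus, when $\sigma_c>0$ and $\ell>\pi/2$, that approximation tracks better in the limit than the exact optimizer.

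**Sampling design.** By (8) and Prop. 2.1 (i), the exact objective has no threshold if and only if all cycles have the same mean sampling interval. The experiments in [3] use a nearly constant $\bar\Delta$, which is close to this case.

Less than constant $\bar\Delta$ is needed. Suppose that heating and cooling use one ladder of levels, with moves between neighbors. A cycle crosses each cell equally often in both directions. So $\sigma_d=0$ whenever the mean *round trip* time is the same for every cell.

### D. Example

Consider a load with three levels. At the middle level a fair coin selects a round trip through the upper or the lower cell. Let the mean durations be $T_1\ne T_2$, and the duty cycles $\mu_1\ne\mu_2$. The sums of $d$ and of $c$ over a round trip are, respectively,

$$
\pm\tfrac12(T_1-T_2),\qquad\pm\beta(\mu_1-\mu_2)\frac{T_1T_2}{T_1+T_2}.
$$

Round trips are i.i.d., so (2) gives

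$$
\lim_{\kappa\to\infty}\mathcal M_*=2\sqrt2\,\beta\,|\mu_1-\mu_2|\,\frac{T_1T_2}{|T_1^2-T_2^2|}.
$$

With $T_1/T_2=1.2$ and $|\mu_1-\mu_2|=0.05$, this is about $0.39\beta$. A sinusoid of amplitude $0.005\beta$ accumulates this mileage in about 19 periods. At twice the critical mileage $\ell=\pi$, so $G\approx0.33$, and the terminal value of the factor $\mathrm{dn}^2$ is $1-q^2\approx0.03$. These figures are evaluations of the limit formulas, not simulations.

For a given sinusoid, let $K_*$ be the horizon at which the mileage reaches $\mathcal M_*$. The integral over the horizon of the limiting gain in (3) is $gK$ for $K\le K_*$. For $K>K_*$ it is $\frac2\pi\mathbf E(q)\,gK_*$, which *decreases* to $\frac2\pi gK_*$ as $K/K_*$ grows. In the limit model, planning beyond $K_*$ reduces even the total response.

## V. Conclusions

When tracking error is scored per event, the timing of events becomes a control variable. Under (A1)–(A3), the KLQ optimizer uses it at leading order exactly when $\ell>\pi/2$. This occurs for deterministic loads as well, and a larger penalty does not prevent it. Freezing the clock in the objective removes the effect, and so does equalizing the mean sampling interval over cycles.

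The threshold is asymptotic, and no rate of convergence has been obtained. The analysis does not cover the hard constraint $\kappa=\infty$, or the regime of bounded $Ka^2$, in which nominal jitter competes with deliberate splitting. For references with several frequencies, the number of groups in an optimal population remains open.

## Appendix: Estimates for Policies Near the Nominal Model

Assumptions (A1)–(A3) and the notation of Sec. IV-B are in force. For $\theta\in\mathbb R^2$ define

$$
P_\theta(x,x')=P_\circ(x,x')\exp\big(\theta\cdot M(x,x')-\Lambda(\theta,x)\big),
$$

where $\Lambda$ normalizes the rows. Since $M(x,\cdot)$ has mean zero under $P_\circ(x,\cdot)$,

$$
\Lambda(\theta,x)=\tfrac12\theta^{\intercal}V(x)\theta+O(|\theta|^3).\tag{23}
$$

***Proposition A.1:*** Consider a sequence of policies with $H(p)=O(1)$.

(i) For any $h\colon\mathsf X\to\mathbb R$ and any slow scalar sequence $\{\theta_k\}$,

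$$
\mathsf E\max_{l\le K}\Big|\frac1K\sum_{k<l}\theta_k\big(h(X_k)-\nu_0(h)\big)\Big|\to0 .
$$

(ii) $\{Y^K\}$ is tight in $C[0,1]$, and $\mathsf E\|Y^K\|_\infty^2=O(1)$. Every limit in distribution is $\sigma_d\Psi$ for some clock path $\Psi$.

(iii) For any slow sequence $\{\theta_k\}$ in $\mathbb R^2$,

$$
H(p)\ge\mathsf A\big[\theta_k\cdot f(X_k)/a-\tfrac12\theta_k^{\intercal}\Sigma\theta_k\big]-o(1).
$$

**Proof** By (A2), the law of $X_{k+1}$ given $\mathcal F_k$ is $p(\cdot\mid X_0^k)$. Let $D_k$ be its relative entropy with respect to $P_\circ(X_k,\cdot)$. The chain rule gives $\mathsf A[D_k]=a^2H(p)$.

Let $\hat h$ solve Poisson's equation for $h-\nu_0(h)$. Put $M^h_k=\hat h(X_{k+1})-P_\circ\hat h(X_k)$ and $\delta^h_k=\mathsf E[M^h_k\mid\mathcal F_k]$. Then

$$
h(X_k)-\nu_0(h)=\big[\hat h(X_k)-\hat h(X_{k+1})\big]+\big[M^h_k-\delta^h_k\big]+\delta^h_k.\tag{24}
$$

Pinsker's inequality gives $(\delta_k^h)^2\le CD_k$, so that $\mathsf A[(\delta_k^h)^2]=O(a^2)$.

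(i) Multiply (24) by $\theta_k/K$ and sum. The three terms contribute, respectively, $o(a)$ by summation by parts, $O(K^{-1/2})$ by Doob's inequality, and $O(a)$ by Cauchy-Schwarz.

(ii) Let $\widetilde Y^K$ interpolate the sums $(Ka)^{-1}\sum_{k<l}\delta^d_k$ at the points $l/K$. Then

$$
\mathsf E\int_0^1\Big(\frac{d}{ds}\widetilde Y^K_s\Big)^2ds=\mathsf A[(\delta^d_k)^2]/a^2=O(1).
$$

By (24) and (A2), $\tau_l-l-\sum_{k<l}\delta_k^d$ is a martingale with bounded increments, plus a bounded term. Doob's inequality gives

$$
\mathsf E\|Y^K-\widetilde Y^K\|_\infty^2=O\big(1/(Ka^2)\big)\to0.\tag{25}
$$

Tightness and the moment bound follow. By lower semicontinuity, any limit $Y$ is absolutely continuous with $\|\dot Y\|<\infty$. If $\sigma_d=0$, then $M^d_k=0$ along every edge, and so $Y=0$.

(iii) The variational formula for relative entropy gives $D_k\ge a\theta_k\cdot\delta_k^f-\Lambda(a\theta_k,X_k)$. Divide by $a^2$ and average. By (24) and summation by parts,

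$$
\mathsf A[\theta_k\cdot\delta^f_k]=\mathsf A[\theta_k\cdot f(X_k)]+o(a).
$$

By (23) and part (i), $a^{-2}\mathsf A[\Lambda(a\theta_k,X_k)]=\frac12\mathsf A[\theta_k^{\intercal}\Sigma\theta_k]+o(1)$. ∎

***Proposition A.2:*** Let $\{\theta_k:0\le k\le K\}\subset\mathbb R^2$ be deterministic and uniformly bounded, with $|\theta_{k+1}-\theta_k|=O(\omega)$. Consider the Markov policy with transition matrices $P_k=P_{a\theta_k}$. There is $\gamma<1$ such that, uniformly in $k$,

$$
\mathsf Ef(X_k)=a\Sigma\theta_k+O(a^2+a\gamma^k).
$$

Moreover, with $(\cdot)_2$ denoting the second coordinate,

$$
H(p)=\tfrac12\mathsf A[\theta_k^{\intercal}\Sigma\theta_k]+o(1),\qquad\mathsf E\max_{l\le K}\Big|Y^K_{l/K}-\frac1K\sum_{k<l}(\Sigma\theta_k)_2\Big|\to0 .
$$

**Proof** We have $P_k=P_\circ+aB_k+O(a^2)$, where $B_k(x,x')=P_\circ(x,x')\,\theta_k\cdot M(x,x')$. Each row of $P_k-P_\circ$, and of $B_k$, sums to zero and is supported on one cyclic class of $P_\circ$. There is $\gamma<1$ such that every row vector $v$ of this kind satisfies $|vP_\circ^l|\le C\gamma^l|v|$.

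The marginals $\nu_k$ obey

$$
\nu_k-\nu_0=\sum_{l=0}^{k-1}\nu_{k-1-l}\,(P_{k-1-l}-P_\circ)P_\circ^l,
$$

so $\nu_k-\nu_0=O(a)$. Substitute this bound on the right side, and use $B_{k-1-l}-B_k=O((l+1)\omega)$ and $\omega=o(a)$:

$$
\nu_k-\nu_0=a\sum_{l\ge0}\nu_0B_kP_\circ^l+O(a^2+a\gamma^k).
$$

Applied to $f=\hat f-P_\circ\hat f$, the series telescopes to $\nu_0B_k\hat f=\Sigma\theta_k$. This proves the first claim.

Next, $D_k=\frac12a^2\theta_k^{\intercal}V(X_k)\theta_k+O(a^3)$, which gives the formula for $H(p)$. In particular, Prop. A.1 applies. Finally, $\delta^d_k=a(V(X_k)\theta_k)_2+O(a^2)$, so the last claim follows from (25) and Prop. A.1 (i). ∎
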